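\documentclass[a4paper, 10 pt, conference]{ieeeconf}
\usepackage{amsfonts,amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\tr{\mathop{\rm Tr}\nolimits}
\def\re{\mathop{\rm Re}\nolimits}
\def\G{\mathcal{G}}
\def\eps{\varepsilon}

\title{\LARGE \bf A Short Proof of a Corrected Non-quadratic Performance Bound for Quantum Systems with Sector Bounded Nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Petersen's LMI bound on a non-quadratic cost, for a linear quantum system with a sector bounded Hamiltonian perturbation whose second derivative is bounded. Under the formal operator conventions of the original, and for initial states with finite second moments, the bound follows from one identity for the square of a single quadrature. The printed statement of the bound needs three corrections. Examples show that it is false if any one of them is omitted.
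\end{abstract}

\section{Introduction} \label{sec:intro}
Much of the theory of quantum feedback control describes an open system by its scattering matrix, coupling operators and Hamiltonian, written $(S,L,H)$; e.g., see \cite{GJ09,JG10}. If $H$ is quadratic and $L$ is linear in the annihilation and creation operators, the dynamics are linear and the methods of robust control become available; e.g., see \cite{JNP}.

The paper \cite{PUJ} adds an unknown sector bounded Hamiltonian to such a system and obtains a test for mean square stability. Related stability results and quadratic cost bounds appear in \cite{PET13,JPU,XPD}. In the paper \cite{PET14}, Petersen bounds a non-quadratic cost by means of a linear matrix inequality (LMI). The proof given there is the only one known to us. It imports an expansion of the commutator of a quadratic Lyapunov operator with a power series, together with four identities for quadratic forms; see Lemmas 3--5 of \cite{PUJ}. It then takes a Schur complement, completes two squares, optimizes an auxiliary parameter and treats two cases.

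In this paper, we replace these steps with one calculation. The Lyapunov operator is a sum of squares of quadratures, so it is enough to apply the generator to one such square. This needs only commutators with a linear operator, and these are first derivatives. The sum of the resulting identities contains the quadratic form of the LMI itself, and the bound can be read off. We use the formal operator conventions of \cite{PET14}, with finite initial second moments, but none of its lemmas.

Theorem 1 of \cite{PET14} is false exactly as printed. A structural hypothesis used in its proof is missing from the statement, and two constants are miscalculated. We prove the statement which its proof supports, with the strict matrix inequalities relaxed to non-strict ones. Section \ref{sec:examples}, which plays no part in the proof, shows that each correction is necessary. It also shows that the coefficient of the second derivative term cannot be lowered over the class of costs allowed in \cite{PET14}, which need not be non-negative.

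The ingredients of our argument are known. The product rule for the generator is the quantum It\^o rule \cite{HP84}, or equivalently Lindblad's dissipation formula \cite{LIN76}. The closest earlier calculations are Lemmas 1 and 3 of \cite{VP12} and Lemma 2 of \cite{SVP15}. These combine the product rule with the drift of the quadratures for other classes of perturbations, and \cite{VP12} also notes the representation as a sum of squares. They yield cross terms in both operator orderings, whereas the hypotheses of \cite{PET14} control only one. Our observation is that a single reordering removes this obstacle and produces exactly the second derivative term of the bound. Evaluating an LMI on the state and the nonlinearity together is the classical S-procedure argument \cite{BEFB94}. The final integration is the dissipativity argument of \cite{JG10,JPU}.

A possible further use of the method is to revisit the constants in \cite{PUJ,PET13,XPD}, which involve the same double commutator as the one corrected here. We do not pursue this.

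\section{Quantum Systems with Sector Bounded Nonlinearities} \label{sec:systems}
We consider the model of \cite{PET14}. The symbol $^*$ denotes the adjoint, $^\#$ the entrywise adjoint or complex conjugate, and $^\dagger$ the transpose of $^\#$. For an operator $X$, we write $\re X=(X+X^*)/2$. Given a vector $a$ of $n$ annihilation operators, let
\[
x=\begin{bmatrix}a\\a^\#\end{bmatrix},\quad
J=\begin{bmatrix}I&0\\0&-I\end{bmatrix},\quad
\Sigma=\begin{bmatrix}0&I\\I&0\end{bmatrix}.
\]
Then $x^\#=\Sigma x$, and the canonical commutation relations state that $[rx,x^\dagger]=rJ$ for every complex row vector $r$. If $r^\#\Sigma=r$, then $rx$ is self-adjoint and is called a {\em quadrature}.

The system has $S=I$ and
\begin{equation}\label{HL}
H=\tfrac12x^\dagger Mx+f(z,z^*),\quad L=\tilde Nx,\quad z=\tilde Ex,
\end{equation}
where $M=M^\dagger=\Sigma M^\#\Sigma$, $\tilde N\in\mathbb{C}^{m\times2n}$ and $\tilde E\in\mathbb{C}^{1\times2n}$. The perturbation is a power series
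\begin{equation}\label{f}
f(z,z^*)=\sum_{k,\ell\geq0}S_{k\ell}z^k(z^*)^\ell,\qquad S_{k\ell}=S_{\ell k}^*.
\end{equation}
Subscripts denote formal partial derivatives, with the powers of $z$ kept on the left. The symmetry of the coefficients gives
\begin{equation}\label{sym}
f_{z^*}=f_z^*,\qquad f_{zz^*}=f_{zz^*}^*.
\end{equation}
We also define
\begin{gather*}
N=\begin{bmatrix}\tilde N\\ \tilde N^\#\Sigma\end{bmatrix},\qquad
F=-\imath JM-\tfrac12JN^\dagger JN,\\
c=\tilde E^\#\Sigma,\qquad b=Jc^\dagger=J\Sigma\tilde E^T.
\end{gather*}
Thus $Nx$ has components $L$ and $L^\#$, and $z^*=cx$.

The generator of the system is
\[
\G(X)=-\imath[X,H]+\tfrac12L^\dagger[X,L]+\tfrac12[L^\dagger,X]L.
\]
We keep the conventions on which \cite{PET14} relies. Power series are manipulated term by term on a common domain, operator inequalities pass to expectations, and a quadratic operator $V$ evolves according to
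\begin{equation}\label{evol}
\langle V(T)\rangle-\langle V(0)\rangle=\int_0^T\langle\G(V)(t)\rangle\,dt.
\end{equation}
The initial state is taken to have finite second moments. This is tacit in \cite{PET14} and cannot be dropped, since a damped cavity with infinite mean photon number retains it for all time.

For a self-adjoint $W=W(z,z^*)$, the cost is
\[
\mathcal{C}=\limsup_{T\to\infty}\frac1T\int_0^T\langle W(t)\rangle\,dt.
\]
The cost and the perturbation are constrained by
\begin{align}
W&\leq\gamma_0^{-2}zz^*+\delta_0,\label{s0}\\
W+f_z^*f_z&\leq\gamma_1^{-2}zz^*+\delta_1,\label{s1}\\
f_z^*f_z&\leq\gamma_2^{-2}zz^*+\delta_2,\label{s2}\\
f_{zz}^*f_{zz}&\leq\delta_3,\label{s3}
\end{align}
with constants $\gamma_j>0$ and $\delta_j\geq0$. For $\tau_1>0$, introduce the non-negative weights
\[
s_1=\min\{1,\tau_1^{-2}\},\quad s_0=1-s_1,\quad s_2=\tau_1^{-2}-s_1,
\]
and let
\begin{equation}\label{kz}
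\kappa=\sum_{j=0}^2s_j\gamma_j^{-2},\qquad \zeta=\sum_{j=0}^2s_j\delta_j.
\end{equation}
The LMI of \cite{PET14}, in non-strict form, is
\begin{equation}\label{LMI}
\Lambda=\begin{bmatrix}
F^\dagger P+PF+\kappa c^\dagger c&2Pb\\
2b^\dagger P&-\tau_1^{-2}
\end{bmatrix}\leq0.
\end{equation}

\begin{theorem}[Theorem 1 of \cite{PET14}, corrected]
\label{T1}
Let the system (\ref{HL}), (\ref{f}) and the operator $W$ satisfy (\ref{s0})--(\ref{s3}), under the conventions above, and let the initial state have finite second moments. Suppose that, for some $\tau_1>0$, the LMI (\ref{LMI}) has a solution $P\geq0$ with
\begin{equation}\label{Pform}
\Sigma P^\#\Sigma=P.
\end{equation}
Then
\begin{equation}\label{bound}
\mathcal{C}\leq\lambda+\zeta+\sqrt{\delta_3}\,|\mu|,
\end{equation}
where
\begin{align}
\lambda&=\tr\left(PJN^\dagger\begin{bmatrix}I&0\\0&0\end{bmatrix}NJ\right),\nonumber\\
\mu&=[z,[z,x^\dagger Px]]=2b^T\Sigma Pb.\label{mu}
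\end{align}
\end{theorem}

\smallskip
The three corrections are as follows.
\begin{enumerate}
\item Condition (\ref{Pform}) is equation (20) of \cite{PET14}. It is used in the proof there but is absent from the statement.
\item For $\tau_1\leq1$, (\ref{kz}) gives $\kappa=\gamma_1^{-2}+(\tau_1^{-2}-1)\gamma_2^{-2}$. The factor $\gamma_2^{-2}$ appears in inequality (37) of \cite{PET14} but is lost in the printed definition of $\kappa$.
\item Lemma 2 of \cite{PET14} identifies $\mu$ with the double commutator in (\ref{mu}), but evaluates it as $-\tilde E\Sigma JPJ\tilde E^T$. Its value is $2b^T\Sigma Pb=-2\tilde EJPJ\Sigma\tilde E^T$.
\end{enumerate}

The proof of the theorem rests on one lemma. From now on, let $v=-\imath f_z$.

\begin{lemma}
\label{L1}
If $q=rx$ is a quadrature and $\beta=rb$, then
\begin{align}
\G(q^2)={}&2\re\big(q\,r(Fx+2bv)\big)\nonumber\\
&+\|\tilde NJr^\dagger\|^2+2\re(\imath\beta^2f_{zz}).\label{square}
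\end{align}
\end{lemma}

\smallskip\noindent
{\em Proof.}
The commutators $[q,z]=\beta$ and $[q,z^*]=-\beta^*$ are scalars. Hence, for any power series $g(z,z^*)$, the Leibniz rule gives
\begin{equation}\label{chain}
[q,g]=\beta g_z-\beta^*g_{z^*}.
\end{equation}
The three contributions to $\G(q)$ are
\begin{align*}
-\imath[q,f]&=\beta v+\beta^*v^*,\\
-\tfrac{\imath}{2}[q,x^\dagger Mx]&=-\imath rJMx,\\
\tfrac12L^\dagger[q,L]+\tfrac12[L^\dagger,q]L&=-\tfrac12[q,(Nx)^\dagger]JNx\\
&=-\tfrac12rJN^\dagger JNx.
\end{align*}
The first follows from (\ref{chain}) and (\ref{sym}). In the second, the two Leibniz terms agree because $x^\dagger Mx=x^T\Sigma Mx$ and $\Sigma M$ is symmetric. Therefore
\begin{equation}\label{drift}
\G(q)=rFx+2\re(\beta v),
\end{equation}
and in particular $rFx$ is self-adjoint. Applying the Leibniz rule in the definition of $\G$ gives
\begin{equation}\label{ito}
\G(q^2)=q\G(q)+\G(q)q+[L^\dagger,q][q,L].
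\end{equation}
The last term equals $\|\tilde NJr^\dagger\|^2$, since $[q,L]=-\tilde NJr^\dagger$. By (\ref{drift}), the other two terms add up to
\[
2\re(q\,rFx)+2\re\big(\beta(qv+vq)\big).
\]
We now move $v$ to the right, using (\ref{chain}) once more:
\begin{align*}
\beta(qv+vq)&=2\beta qv-\beta[q,v]\\
&=2\beta qv+\imath\beta^2f_{zz}-\imath|\beta|^2f_{zz^*}.
\end{align*}
By (\ref{sym}), the final term has zero real part. This proves (\ref{square}).
\hfill$\Box$

\medskip\noindent
{\em Proof of Theorem \ref{T1}.}
Let $r_1,\ldots,r_{2n}$ be the rows of
\[
\frac1{\sqrt2}\begin{bmatrix}I&I\\-\imath I&\imath I\end{bmatrix}P^{1/2}.
\]
The first factor is unitary, so $P=\sum_jr_j^\dagger r_j$. By uniqueness of the non-negative square root, $P^{1/2}$ also satisfies (\ref{Pform}), and so $r_j^\#\Sigma=r_j$. Thus each $q_j=r_jx$ is a quadrature, and
\[
V=x^\dagger Px=\sum_jq_j^2\geq0.
\]
Since $r_j^T=\Sigma r_j^\dagger$, we have $[z,[z,V]]=2\sum_j(r_jb)^2=2b^T\Sigma Pb$, as stated in (\ref{mu}). Also $\sum_j\|\tilde NJr_j^\dagger\|^2=\tr(PJ\tilde N^\dagger\tilde NJ)=\lambda$. Summing (\ref{square}) over $j$ therefore gives
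\begin{equation}\label{GV}
\G(V)=2\re\big(x^\dagger P(Fx+2bv)\big)+\lambda+\re(\imath\mu f_{zz}).
\end{equation}
As $x^\dagger c^\dagger cx=zz^*$ and $v^*v=f_z^*f_z$, this is the same as
\begin{align*}
\G(V)+W={}&\begin{bmatrix}x\\v\end{bmatrix}^\dagger\Lambda\begin{bmatrix}x\\v\end{bmatrix}
+\big(W+\tau_1^{-2}f_z^*f_z-\kappa zz^*\big)\\
&+\re(\imath\mu f_{zz})+\lambda.
\end{align*}
The first term on the right is non-positive by (\ref{LMI}). The second is at most $\zeta$, by adding (\ref{s0})--(\ref{s2}) with the weights $s_0,s_1,s_2$. The third is at most $\sqrt{\delta_3}|\mu|$, because (\ref{s3}) means that $\|f_{zz}\|\leq\sqrt{\delta_3}$. Hence (\ref{evol}) and $V\geq0$ yield
\[
\frac1T\int_0^T\langle W(t)\rangle\,dt\leq\lambda+\zeta+\sqrt{\delta_3}\,|\mu|+\frac{\langle V(0)\rangle}{T}.
\]
Letting $T\to\infty$ proves (\ref{bound}).
\hfill$\Box$

\section{Illustrative Examples} \label{sec:examples}
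Each example below violates the bound when one correction is undone and the other two are kept. All of them have $P>0$ and $\Lambda<0$, as required in \cite{PET14}. The initial state is the vacuum. The functions $f$ and $W$ are polynomials of degree at most two, which the hypotheses allow, so no questions of convergence arise.

The first two examples concern a cavity with $n=1$, $M=0$, $L=4a$, $z=a$, $W=zz^*$, $\gamma_0=1$ and $\delta_0=\delta_1=\delta_2=0$. For $P=\mathrm{diag}(p_1,p_2)$, both formulas for $\mu$ give zero, the bound equals $16p_1$, and
\[
\Lambda=\begin{bmatrix}
-16p_1&0&0\\0&\kappa-16p_2&-2p_2\\0&-2p_2&-\tau_1^{-2}
\end{bmatrix}.
\]

\smallskip\noindent
{\em Example 1 (the structure of $P$).}
Take $f=0$, $\delta_3=0$ and $\gamma_1=\gamma_2=\tau_1=1$, so that $\kappa=1$. The choice $p_1=1/32$, $p_2=1$ gives $\Lambda<0$ and a bound of $1/2$. However, the vacuum is stationary and $\mathcal{C}=1$.

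\smallskip\noindent
{\em Example 2 (the constant $\kappa$).}
Take $f=5z^2+5(z^*)^2$. Conditions (\ref{s1})--(\ref{s3}) hold with $\gamma_1^{-2}=101$ and $\gamma_2^{-2}=\delta_3=100$. For $\tau_1=1/10$, the printed value of $\kappa$ is $200$. With this value, $p_1=p_2=100$ gives $\Lambda<0$ and a bound of $1600$. However, the quadrature $q=2\re(e^{\imath\pi/4}a)$ satisfies $\G(q)=2q$, so $\G(q^2)=4q^2+16$ by (\ref{ito}). Since $q^2\leq4W$, we obtain $\mathcal{C}=\infty$.

\smallskip\noindent
{\em Example 3 (the constant $\mu$).}
We construct systems with $\tilde E$ real and $\zeta=0$ for which $(\mathcal{C}-\lambda)/(\sqrt{\delta_3}|\mu|)$ is arbitrarily close to $1$. Hence the last term of (\ref{bound}) cannot be multiplied by any fixed constant less than $1$. For real $\tilde E$, the printed expression for $\mu$ has modulus $|\mu|/2$, so it gives a false bound.

Let $n=2$, let $\eps>0$ be small, and set $\sigma=(72/11)^{1/3}\eps^6$. Write $a_j=(X_j+\imath Y_j)/2$ and $A=a_1+\eps^2a_2=(X+\imath Y)/2$, where $X_j,Y_j,X,Y$ are quadratures. Ignoring additive constants in $H$, take
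\begin{gather*}
z=2A+A^*,\qquad f=\eps\big(z^2+(z^*)^2-zz^*\big),\\
H=-a_1^*a_1-3\eps X^2+f,\qquad
L=\begin{bmatrix}\sqrt2\,a_1\\ \sqrt{2\sigma}\,a_2\end{bmatrix}.
\end{gather*}
Then $f_z=3\eps A$, $f_{zz}=2\eps$ and $H=-a_1^*a_1-3\eps A^*A$. Thus the vacuum is stationary and is annihilated by $v$.

For $\eta>0$, let $W=\eta zz^*-f_z^*f_z$ and $\tau_1=1$. Since $zz^*-A^*A=2X^2+2+2\eps^4\geq0$, conditions (\ref{s0})--(\ref{s3}) hold with
\[
\gamma_0^{-2}=\gamma_1^{-2}=\eta,\quad \gamma_2^{-2}=9\eps^2,\quad \delta_3=4\eps^2
\]
and $\delta_0=\delta_1=\delta_2=0$. Hence $\kappa=\eta$, $\zeta=0$ and $\mathcal{C}=\eta\langle zz^*\rangle$.

Let $u_j,y_j$ be the scalar coordinates corresponding to $X_j,Y_j$, and put $u=u_1+\eps^2u_2$, $y=y_1+\eps^2y_2$. The flow $e^{Ft}$ is described by
\begin{equation}\label{ode}
\begin{aligned}
\dot u_1&=-u_1-y_1,&\dot y_1&=u_1-y_1+12\eps u,\\
\dot u_2&=-\sigma u_2,&\dot y_2&=-\sigma y_2+12\eps^3u.
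\end{aligned}
\end{equation}
The eigenvalues are $-1\pm\imath\sqrt{1+12\eps}$ and $-\sigma$ (twice), so $F$ is Hurwitz. Writing $X=r_Xx$, $Y=r_Yx$ and $A=r_Ax$, define
\[
Q=3r_X^\dagger r_X+r_Y^\dagger r_Y=c^\dagger c+3r_A^\dagger r_A.
\]
Let $\bar P\geq0$ and $\hat P>0$ solve
\[
F^\dagger\bar P+\bar PF=-Q,\qquad F^\dagger\hat P+\hat PF=-I.
\]
Both satisfy (\ref{Pform}), because $F$, $Q$ and $I$ do. For $P=\eta\bar P+\eta^{3/2}\hat P$, the upper left block of $\Lambda$ is at most $-\eta^{3/2}I$ and the off-diagonal blocks are $O(\eta)$. Thus $\Lambda<0$ for small $\eta$.

Let $\bar\lambda$ and $\bar\mu$ be the constants belonging to $\bar P$. Identity (\ref{GV}) does not use the LMI, and its vacuum expectation for $\bar P$ gives $\langle zz^*\rangle=\bar\lambda+2\eps\re(\imath\bar\mu)$. Consequently, if $\bar\mu\neq0$,
\begin{equation}\label{ratio}
\lim_{\eta\to0}\frac{\mathcal{C}-\lambda}{\sqrt{\delta_3}\,|\mu|}=\frac{\re(\imath\bar\mu)}{|\bar\mu|}.
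\end{equation}

It remains to find $\bar\mu$. From (\ref{mu}) and $\bar P=\int_0^\infty e^{F^\dagger t}Qe^{Ft}dt$,
\[
\bar\mu=2\int_0^\infty(3u^2+y^2)\,dt
\]
along the complex solution of (\ref{ode}) which starts at $-b$; that is, at $(u_1,y_1,u_2,y_2)=(1,3\imath,\eps^2,3\imath\eps^2)$. Here $u_2=\eps^2e^{-\sigma t}$. The pair $(u_1,y_1)$ is the sum of a forced response, which is $O(\eps^5e^{-\sigma t})$, and a free response. The free response is uniformly $O(e^{-t})$, and as $\eps\to0$ it tends to
\[
e^{-t}(\cos t-3\imath\sin t,\ \sin t+3\imath\cos t).
\]
The last equation of (\ref{ode}) then gives, uniformly in $t\geq0$,
\[
\eps^2y_2=12\eps^9\big(1+O(\eps)\big)te^{-\sigma t}+O(\eps^4e^{-\sigma t}).
\]
Now $\|e^{-\sigma t}\|_2=O(\eps^{-3})$ and $\|te^{-\sigma t}\|_2^2=1/(4\sigma^3)$. Hence only the free response and the term $12\eps^9te^{-\sigma t}$ contribute in the limit, and the integral of their product is $O(\eps^9)$. The latter term contributes $72\eps^{18}/\sigma^3=11$ to $\bar\mu$. Therefore
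\begin{align*}
\lim_{\eps\to0}\bar\mu&=11+2\int_0^\infty\!e^{-2t}(10\cos2t-6\imath\sin2t-16)\,dt\\
&=-3\imath,
\end{align*}
and the right hand side of (\ref{ratio}) tends to $1$, as claimed.

\end{document}
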